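# A RANDOMIZED POLYNOMIAL-TIME POTENTIAL-REDUCTION ALGORITHM FOR LIPSCHITZ MONOTONE COMPLEMENTARITY PROBLEMS WITH $\tilde O(\sqrt n)$ EVALUATION ROUNDS PER DIGIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the complementarity problem for a nonlinear map that is monotone and Lipschitz on a box and is known only through its values. We assume no scaled Lipschitz condition, self-concordance, or differentiability. We give a randomized algorithm that needs no feasible starting point. With high probability it finds an $\epsilon$-solution or correctly reports that no solution has norm at most $\rho$. It takes $O(\sqrt n(\ln n)^{10}L)$ rounds, where $L$ is logarithmic in $n$, $\rho$, $1/\epsilon$, and the size and Lipschitz constant of the map. A round consists of $n^{O(1)}\ln(2+L)$ simultaneous evaluations and as many real arithmetic operations. Thus the total work is polynomial even when the accuracy is exponentially small and the map is exponentially ill-conditioned. The best previous bound known to us in this generality is the $O(nL)$ of cutting-plane methods. The main tool is a projective truncation of monotone maps. It reduces the problem to $O(L/\ln n)$ polynomially conditioned problems, which we solve by potential reduction over Gaussian distributions.

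**Key words.** Polynomial Time, Monotone Complementarity Problem, Infeasible Start, Potential Function, Homogenization, Parallel Oracle Complexity.

**AMS subject classifications.** 90C33, 90C60, 65K15

## 1. Introduction.

Mizuno, Kojima, and Todd [16] showed that potential reduction does not need a feasible starting point. Their fastest algorithm uses two kinds of steps, one to make progress and one to restore centrality. In $O(nL)$ iterations it approximately solves a linear program or a monotone linear complementarity problem, or shows that no solution lies within a prescribed bound. They also discuss the method of Kojima, Noma, and Yoshise [14] for the nonlinear problem

$$\text{(CP)}\qquad\text{Find }(x,z)\ge0\text{ such that }z=F(x),\quad x^Tz=0,$$

and note that it comes with no bound on the decrease of its potential function. Here $F$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x$ and $y$.

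Polynomial bounds for (CP), the best of order $\sqrt nL$, are known under conditions that bound the variation of the Jacobian by the Jacobian itself. See Nesterov and Nemirovskii [19], Potra and Ye [21], Jansen, Roos, Terlaky, and Yoshise [12], Andersen and Ye [1], and Huang and Mehrotra [10]. These conditions are restrictive: the scaled Lipschitz condition already fails for $F(x)=(x-1)^3$. For general monotone maps, the polynomial methods known to us are cutting-plane methods [15, 18, 23], the best of which make $O(nL)$ successive evaluations.

A Newton iteration uses a Jacobian, which amounts to $n+1$ simultaneous evaluations. Its natural counterpart for a general map is a *round*, in which $F$ is evaluated at polynomially many points chosen in advance. This model goes back to Nemirovski [17]. For Lipschitz convex minimization, Bubeck, Jiang, Lee, Li, and Sidford [4] proved that $\tilde\Omega(\sqrt n)$ rounds are necessary for small $\epsilon$, and that $\tilde O(n^{1/3}\epsilon^{-2/3})$ suffice; see also [5, 8, 11]. The upper bound is exponential in the number of digits required.

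We show that the square-root bound holds, up to a power of $\ln n$, at every accuracy and with polynomial total work. Let $F$ be monotone and $M$-Lipschitz on $[0,2\rho]^n$, with $\|F(0)\|\le M$, and let $L:=\ln(nM\rho/\epsilon)$. In $O(\sqrt n(\ln n)^{10}L)$ rounds, and with high probability, our algorithm solves (CP) to accuracy $\epsilon$ or correctly reports that no solution has $\|x\|\le\rho$ (Theorem 16). A corresponding bound holds for bounded monotone maps on a cube or a ball, with no continuity assumption (Corollary 15). These are bounds on rounds of evaluations. The arithmetic between rounds is polynomial, but we do not parallelize it.

There are two difficulties. The first is that the Jacobian at a point says little about the map nearby. We therefore average over a Gaussian distribution whose covariance is part of the iterate. The centrality conditions are those of Gaussian variational approximation [6, 20]. Smoothing, reweighting of samples, and stability of smoothed Hessians were used for parallel convex minimization in [4, 5, 8, 11]. The hyperbolic cosine as a measure of centrality is familiar from [7]. Our contribution here is a centering step that can be found by extrapolation in $O(\ln n)$ rounds.

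The second difficulty separates polynomial from pseudopolynomial time. An average of $F$ can be dominated by an event of probability $2^{-L}$, which polynomially many samples will miss. Large values cannot simply be clipped, since this destroys monotonicity. For convex functions one can use the radial transformations of Renegar [22] and Grimmer [9], but a monotone map has no level sets. We use the homogenization of Andersen and Ye [1] instead, and eliminate the homogenizing variable by a scalar complementarity condition. This truncates the map at a level polynomial in $n$, and costs one round. Solving the truncated problem gives new coordinates in which the original map can be truncated again.

We work in the real-number model. A square root, an exponential, or a Gaussian sample counts as one operation, and a singular value decomposition as $O(n^3)$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_q$ for the Schatten $q$-norm, so that $\|\cdot\|_2$ is the Frobenius norm. Also $\langle X,Y\rangle:=\operatorname{tr}X^TY$ and $\operatorname{sym}X:=(X+X^T)/2$. The letters $g,g',\xi$ denote independent standard Gaussian vectors in $R^n$. We assume that $n$ exceeds a suitable constant, which can be arranged by adding dummy variables, and set

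$$\Lambda:=(\ln n)^3,\qquad\eta:=\Lambda^{-3}.$$

Sections 2 and 3 describe and analyze Algorithm I, a potential-reduction algorithm for polynomially conditioned maps. Section 4 introduces the truncation and Algorithm II, which applies to arbitrary monotone maps. Section 5 treats constraints and (CP), and Section 6 discusses the results.

## 2. A potential-reduction algorithm.

Fix a constant $c$. Let $G:R^n\to R^n$ be a smooth map with the following properties.

- **(G1)** $\operatorname{sym}G'(x)\succeq n^{-c}I$ for all $x$.
- **(G2)** $\|G(x)\|+\|G'(x)\|\le n^c(1+\|x\|)$, and each higher derivative grows at most polynomially.
- **(G3)** A call at $x$ returns an independent random vector with mean $G(x)$ and mean square norm at most $n^{2c}(1+\|x\|)^2$.

In this section and the next, implied constants may depend on $c$.

A *state* is a triple $(m,S,\mu)$ with $m\in R^n$, $S\in R^{n\times n}$, and $\mu>0$. It determines

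$$f(y):=\frac{S^TG(m+Sy)}{\mu},\qquad b:=\mathbb Ef(g),\qquad J:=\mathbb Ef(g)g^T=\mathbb Ef'(g),\qquad H:=\operatorname{sym}J.$$

The vector $b$ measures infeasibility, the equation $H=I$ expresses centrality, and $n\mu$ plays the role of the duality gap. The potential function is

$$\psi(m,S,\mu):=6\Lambda\ln\mu+\ln\Phi(H),\qquad\Phi(H):=\operatorname{tr}\cosh(\Lambda(H-I)).$$

To *estimate* a quantity means to compute it with Euclidean error at most $\epsilon_1:=n^{-c_1}$. Here $c_1$ is a sufficiently large constant depending on $c$.

We now define the centering step. Let $\hat J=\hat H+\hat A$ be an estimate of $J$, with $\hat H$ symmetric and $\hat A$ skew-symmetric. When $\hat H\ne I$, put

$$R:=\sinh(\Lambda(\hat H-I))/\|\sinh(\Lambda(\hat H-I))\|_2.$$

For $p=(a,W)\in R^n\times R^{n\times n}$, write $p(g):=a+Wg$ and $x_p:=g+p(g)$. Define $T(p):=(b(p),\Delta(p))$ by

$$b(p):=\mathbb Ef(x_p),\qquad\Delta(p):=\mathbb Ef(x_p)g^T-\hat J-\hat AW+W.$$

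Let $N$ be the gradient of $\frac12\|\cdot\|_{4/3}^2$. It is continuous and positively homogeneous of degree one, and

$$\|N(X)\|_4=\|X\|_{4/3},\quad\langle N(X),X\rangle=\|X\|_{4/3}^2,\quad\langle N(X)-N(Y),X-Y\rangle\ge\tfrac13\|X-Y\|_{4/3}^2.\tag{1}$$

The last inequality is the uniform convexity theorem of Ball, Carlen, and Lieb [2]. For $\tau\ge0$, let $v(\tau)=(u,V)$ be the solution of

$$U_\tau(v):=T(v)+(0,N(V+\tau R))=0,\tag{2}$$

and put $\Gamma(\tau):=-\tau\langle R,\Delta(v(\tau))\rangle$. We shall see that the solution exists and is unique.

**Algorithm I**

**Step 1:** Take an initial state $(m,S,\mu)$ and a target $\nu>0$.

**Step 2:** If $\mu=\nu$, stop.

**Step 3:** Estimate $J$. If $\Phi(\hat H)\le2n$, perform Step A. Otherwise perform Step B.

> **Step A:** Replace $\mu$ by $\max\{\nu,\ \mu/(1+1/(2\Lambda))\}$.
>
> **Step B:** For $j=1,2,\dots$, compute estimates $\hat v_j$ of $v(j\epsilon_1)$ and $\hat\Gamma_j$ of $\Gamma(j\epsilon_1)$, until $\hat\Gamma_j\ge\eta^2$. With $\hat v_j=(\hat u,\hat V)$, replace $(m,S)$ by $(m+S\hat u,\ S(I+\hat V))$.

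**Step 4:** Return to Step 2.

The estimates with index $j$ use values of $f$ at samples of $x_{\bar p}$, as described in Lemma 8. For $j=1$ we take $\bar p=0$. For $k<j\le2k$, where $k=1,2,4,\dots$, we take $\bar p=(j/k)\hat v_k$. Thus one round serves all indices in $(k,2k]$.

**THEOREM 1.** *Suppose (G1)–(G3) hold, $n^{-c}\le\nu\le\mu/4\le n^c/4$, and the initial state has $\|b\|\le1/n$ and $\Phi(H)\le2n$. Let $\omega\in(0,1/2]$. With probability at least $1-\omega$, Algorithm I stops after $O(\sqrt n(\ln n)^{11})$ rounds, each with $n^{O(1)}\ln(1/\omega)$ calls and operations. Its final state then satisfies*

$$\mu=\nu,\qquad\|b\|\le2/n,\qquad\|H-I\|\le1/40,\qquad\|\mathbb EG(m+Sg)\|\le1.$$

## 3. Analysis of Algorithm I.

We shall show that the algorithm maintains

$$\nu\le\mu\le n^c,\qquad\|b\|\le2/n,\qquad\Phi(H)\le6n.\tag{3}$$

Until the proof of Theorem 1, fix such a state and an estimate $\hat J$.

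**LEMMA 2.** *We have $\|H-I\|\le1/40$, and the norms of $m$, $S$, and $S^{-1}$ are at most $n^{O(1)}$. Consequently,*

$$\|f(y)\|+\|f'(y)\|\le n^{O(1)}(1+\|y\|),\qquad h(y):=\operatorname{sym}f'(y)\succeq n^{-O(1)}I.$$

*The exponents do not depend on $c_1$.*

Proof: The first assertion follows from $\cosh(\Lambda\|H-I\|)\le6n$. Put $x:=m+Sg$, so that $\mu H=S^T\mathbb E[\operatorname{sym}G'(x)]S$. Then (G1) gives $\|S\|^2\le2\mu n^c$, and (G2) gives $\|S^{-1}\|^2\le n^{O(1)}(1+\|m\|)$. Hence

$$n^{-c}\|m\|^2\le\mathbb E(G(x)-G(0))^Tx=\mu b^TS^{-1}m+\mu\operatorname{tr}H-G(0)^Tm\le n^{O(1)}(1+\|m\|)^{3/2},$$

which bounds $m$. □

**LEMMA 3.** *Let $X\ge0$ be a random variable. Let $q$ be a polynomial of degree at most two in a Gaussian vector, with $\mathbb Eq^2\le1$. Then*

$$\mathbb EX|q|\le(\ln n)^2\,\mathbb EX+e^{-\Omega((\ln n)^2)}(\mathbb EX^2)^{1/2}.$$

Proof: For $t\ge2$ we have $\Pr(|q|>t)\le e^{-\Omega(t)}$, with an absolute constant [13, Theorem 6.7]. Split the expectation at $|q|=(\ln n)^2$ and apply the Cauchy–Schwarz inequality to the upper part. □

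For $v=(u,V)$, let $|v|$ be its Euclidean norm, and define the mutually dual norms

$$\|v\|_\circ:=(\|u\|^2+\|V\|_{4/3}^2)^{1/2},\qquad\|v\|_*:=(\|u\|^2+\|V\|_4^2)^{1/2}.$$

Note that $|v|\le\|v\|_\circ$ and $\|T(0)\|_*\le3/n$. The symmetric part of $T'(p)$ is the form

$$Q_p(v,w):=\mathbb E\,v(g)^Th(x_p)w(g)+\langle V,W'\rangle,\qquad w=(a',W').$$

We write $Q_p(v)$ for $Q_p(v,v)$. By Lemma 2, $Q_p(v)\ge n^{-O(1)}|v|^2$ for every $p$. Thus $U_\tau$ is continuous and strongly monotone, so (2) has a unique solution. For $\tau\le1$ its norm is at most $n^{O(1)}$.

Let $\tau,\tau'\in[0,1]$, with solutions $v,v'$. Subtract their equations (2), pair the result with $v-v'$, and use the monotonicity of $N$. This gives

$$n^{-O(1)}|v-v'|^2\le(\tau-\tau')\langle N(V+\tau R)-N(V'+\tau'R),R\rangle.$$

On balls of radius $n^{O(1)}$ about the origin, $T$ has Lipschitz constant $n^{O(1)}$. Therefore

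$$|v(\tau)-v(\tau')|+|\Gamma(\tau)-\Gamma(\tau')|\le n^{O(1)}|\tau-\tau'|^{1/2}.\tag{4}$$

Put $B(p):=\mathbb Eh(x_p)$. Call $p=(a,W)$ *regular* if $\|a\|\le n$, $\|W\|\le1/4$, and $I/2\preceq B(p)\preceq2I$. The next lemma takes the place of a scaled Lipschitz condition. In it, $\partial_w$ denotes differentiation with respect to $p$ in the direction $w$.

**LEMMA 4.** *If $p$ is regular, then for all $v=(u,V)$ and $w$,*

$$Q_p(v)\le\Lambda\|v\|_\circ^2,\tag{5}$$

$$\|u\|^2\le4Q_p(v)+\Lambda\|V\|_{4/3}^2,\qquad\|v\|_\circ^2\le nQ_p(v),\tag{6}$$

$$|\partial_wQ_p(v)|\le\Lambda\|w\|_\circ Q_p(v).\tag{7}$$

Proof: Let $P:=I+W$ and $\varphi(g):=P^Tf(x_p)$. Then $\operatorname{sym}\varphi'\succeq0$ and $\mathbb E\operatorname{sym}\varphi'\preceq4I$. Consider the positive semidefinite form $E(Y):=\mathbb E(Yg)^T\varphi'(g)Yg$. Gaussian integration by parts gives

$$\begin{aligned}E(Y)&=\langle YY^T,\mathbb E\varphi'\rangle+\sum_{i,j,k,l}Y_{ik}Y_{jl}\,\mathbb E\,\partial_j\partial_k\partial_l\varphi_i\\&=\langle YY^T,\mathbb E\varphi'\rangle+\mathbb E\,(g^TYg-\operatorname{tr}Y)\langle Y,\varphi'\rangle.\end{aligned}$$

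The first term is at most $4\|Y\|_2^2$. The second vanishes if $Y$ is skew-symmetric. If $Y$ is symmetric, then $|\langle Y,\varphi'\rangle|\le\langle(Y^2)^{1/2},\varphi'\rangle$, and the right side has mean at most $4\|Y\|_1$. Lemma 3 then yields

$$E(Y)=O((\ln n)^2)\,\|Y\|_1\|Y\|_2.$$

Split a symmetric $Y$ spectrally into $O(\ln n)$ parts $Y_i$ and a remainder $Y'$. The nonzero eigenvalues of each $Y_i$ agree in absolute value within a factor of two, and $\|Y'\|\le\|Y\|/n$. Then

$$\|Y_i\|_1\|Y_i\|_2\le4\|Y_i\|_{4/3}^2,\qquad\|Y'\|_1\|Y'\|_2\le\|Y\|_{4/3}^2.$$

By Hölder's inequality, $\sum_i\|Y_i\|_{4/3}=O((\ln n)^{1/4})\|Y\|_{4/3}$. The triangle inequality for $E^{1/2}$ now gives

$$E(Y)=O((\ln n)^{5/2})\|Y\|_{4/3}^2,$$

first for symmetric $Y$ and then for all $Y$.

Since $\mathbb E(Vg)^Th(x_p)Vg=E(P^{-1}V)$, we have

$$Q_p(v)\le4\|u\|^2+2E(P^{-1}V)+\|V\|_2^2,$$

$$\tfrac12\|u\|^2\le u^TB(p)u\le2Q_p(v)+2E(P^{-1}V).$$

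These prove (5) and the first part of (6). The second part follows because $\|V\|_{4/3}^2\le\sqrt n\|V\|_2^2\le\sqrt nQ_p(v)$.

For (7), let $d(g):=P^{-1}w(g)$. Differentiating $h(x_p)$ with respect to $p$ along $w$ is the same as differentiating it with respect to $g$ along $d(g)$. Integration by parts gives

$$\partial_wQ_p(v)=\mathbb E\,(g^Td(g)-\operatorname{div}d)\,v(g)^Th(x_p)v(g)-2\,\mathbb E(Vd(g))^Th(x_p)v(g).$$

The polynomial $g^Td(g)-\operatorname{div}d$ has second moment at most $4|w|^2$. By Lemma 3, the first term is $O((\ln n)^2)|w|Q_p(v)$; the remainder in that lemma is absorbed by (6). The affine map $Vd$ has $\|Vd\|_\circ\le2\|V\|_2|w|$, since $\|VX\|_{4/3}\le\|V\|_2\|X\|_2$. By (5) and the Cauchy–Schwarz inequality, the second term is at most $4\sqrt\Lambda|w|Q_p(v)$ in absolute value. □

Call $p=(a,W)$ *central* if $\|a\|\le n/2$, $\|W\|\le1/20$, and $\|\Delta(p)\|\le1/20$. The origin is central. Put $r:=1/(10\Lambda)$.

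**LEMMA 5.** *Let $p$ be central. Every $p'$ with $\|p'-p\|_\circ\le r$ is regular. Moreover, for all $p'$ and $\tau$,*

$$\min\{\|p'-p\|_\circ,\ r\}\le4\Lambda\|U_\tau(p')-U_\tau(p)\|_*.\tag{8}$$

Proof: With $P=I+W$, define

$$K(p):=(\mathbb Ef'(x_p)-\hat A)P=\hat H+\Delta(p)-W.\tag{9}$$

Then $B(p)=\operatorname{sym}(K(p)P^{-1})$ and $\|K(p)-P\|\le1/5$. Hence $\|B(p)-I\|\le1/4$.

Apply (7) with $v=(u,0)$. Along a regular segment of length at most $r$, it shows that $u^TBu$ changes by a factor of at most $e^{1/10}$. So a segment of that length starting at $p$ cannot leave the regular set.

Now let $\|w\|_\circ=1$. The function $t\mapsto\langle U_\tau(p+tw),w\rangle$ is nondecreasing. By (1) and (6), it increases at rate at least $1/(4\Lambda)$ on $[0,r]$. This proves (8). □

The next lemma says that $T$ is nearly affine on a segment along which it does little work, however long that segment is. The identity in its proof is the one used for Korn's inequality in elasticity.

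**LEMMA 6.** *Suppose the segment $[0,v]$ is regular, and let $D:=\langle T(v)-T(0),v\rangle$. For $t\in[0,1]$,*

$$\|T(tv)-(1-t)T(0)-tT(v)\|_*\le4\sqrt{\Lambda D}+2\Lambda D.$$

Proof: We have $D=\int_0^1Q_{sv}(v)\,ds$. The symmetry of second derivatives gives

$$\langle T''(p)[v,v],w\rangle=2\,\partial_vQ_p(v,w)-\partial_wQ_p(v).$$

Let $\|w\|_\circ=1$. Integrating twice, we see that $\langle T(tv),w\rangle$ differs from an affine function of $t$ by

$$2\int_0^tQ_{sv}(v,w)\,ds-\int_0^t(t-s)\,\partial_wQ_{sv}(v)\,ds.$$

By (5), (7), and the Cauchy–Schwarz inequality, this is at most $2\sqrt{\Lambda D}+\Lambda D$ in absolute value. The distance from the chord is at most twice as large. □

**LEMMA 7.** *Suppose $\bar\tau\le1$ and $\Gamma\le2\eta^2$ on $[0,\bar\tau]$. For $\tau\le\bar\tau$, put $v=(u,V):=v(\tau)$ and*

$$\Theta:=\big(\langle T(v)-T(0),v\rangle+\|\Delta(v)\|_4^2\big)^{1/2}.$$

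*Then $v$ is central, and*

$$\max\{\|V\|_2,\ \|\Delta(v)\|_4,\ \tau/\sqrt2\}\le\Theta\le2\eta,\qquad|\Gamma(\tau)-\Theta^2|\le3\Theta/\sqrt n,\tag{10}$$

$$\|v(t\tau)-tv\|_\circ\le r\qquad(0\le t\le1).\tag{11}$$

Proof: Let $X:=V+\tau R$, and let $D$ be as in Lemma 6. By (1) and (2), we have $b(v)=0$, $\|\Delta(v)\|_4=\|X\|_{4/3}$, and

$$\Gamma(\tau)=\langle V-X,\Delta(v)\rangle=\Theta^2+\langle T(0),v\rangle.$$

Also $\|V\|_2^2\le D$ and $\tau\le\|X\|_2+\|V\|_2\le\sqrt2\,\Theta$. This proves the first inequality in (10).

Suppose for the moment that $[0,v]$ is regular. Integrating (6) gives $\|v\|_\circ\le\sqrt n\,\Theta$. Hence $|\Gamma(\tau)-\Theta^2|\le3\Theta/\sqrt n$, and so $\Theta\le2\eta$. Lemma 6 now gives

$$\|T(tv)-tT(v)\|_*\le11\sqrt\Lambda\,\eta\qquad(0\le t\le1).\tag{12}$$

It follows that the whole segment $[0,v]$ is central.

The set of $\tau\in[0,\bar\tau]$ for which $[0,v(\tau)]$ is regular is closed. By the preceding paragraph, Lemma 5, and (4), it is also relatively open. It contains $0$, since (8) with $p=0$ gives $\|v(0)\|_\circ\le12\Lambda/n$. So it is the whole interval.

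Finally, the homogeneity of $N$ gives $U_{t\tau}(tv)=T(tv)-tT(v)$. Apply (8) at the central point $v(t\tau)$ and use (12). Since $44\Lambda^{3/2}\eta<r$, we obtain (11). □

The next lemma uses the reweighting idea of [4, 5], with the covariance allowed to vary.

**LEMMA 8.** *Let $\bar p=(\bar a,\bar W)$ satisfy $\|\bar a\|\le n$, $\|\bar W\|\le1/10$, and $|v(\tau)-\bar p|\le1/100$, where $\tau\le1$. Then $v(\tau)$ and $\Gamma(\tau)$ can be estimated in one round. For failure probability $\omega'\le1/2$, this takes $n^{O(1)}\ln(1/\omega')$ operations and calls to $f$ at independent samples of $x_{\bar p}$.*

Proof: Let $p=(a,W)$ lie in the Euclidean ball $\mathcal B$ of radius $1/100$ about $\bar p$. Let $\ell_p$ be the density of $x_p$ divided by that of $x_{\bar p}$. Choose coordinates in which $x_{\bar p}$ is standard and $x_p$ has independent components, with means $d_i$ and variances $1+e_i$. The vectors $(d_i)$ and $(e_i)$ have norm at most $1/40$. Direct integration gives

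$$\mathbb E\,\ell_p(x_{\bar p})^4=\prod_i(1+e_i)^{-3/2}(1-3e_i)^{-1/2}\exp\frac{6d_i^2}{1-3e_i}=O(1),$$

because the terms linear in $e_i$ cancel in the logarithm.

For $x=x_{\bar p}$, the quantities $\ell_p(x)f(x)$ and $\ell_p(x)f(x)((I+W)^{-1}(x-a))^T$ have means $b(p)$ and $\mathbb Ef(x_p)g^T$. So one call gives an unbiased sample $\hat U(p)$ of $U_\tau(p)$, with second moment at most some $\beta=n^{O(1)}$. The point of the call does not depend on $p$.

Starting from $p_0=\bar p$, let $p_{i+1}$ be the projection of $p_i-s\hat U(p_i)$ onto $\mathcal B$, using a fresh call each time. If $\alpha=n^{-O(1)}$ is a modulus of strong monotonicity, then

$$\mathbb E|p_{i+1}-v(\tau)|^2\le(1-2s\alpha)\,\mathbb E|p_i-v(\tau)|^2+s^2\beta.$$

An inverse polynomial step $s$ and polynomially many iterations therefore give any prescribed inverse polynomial accuracy with probability at least $9/10$. Averaging further samples of $\Delta$ at the last iterate gives $\Gamma(\tau)$ to such accuracy. Take coordinatewise medians of $O(\ln(1/\omega'))$ independent runs. All the calls can be made in advance. □

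**LEMMA 9.** *If all estimates succeed, Step B takes $O(\ln n)$ rounds and decreases $\psi$ by at least $1/(7\Lambda^2\sqrt n)$. The new state has $\|b\|\le1/n$ and $\|\mathbb EG(m+Sg)\|\le1$.*

Proof: Suppose Step B has not ended before index $j$. By (4), $\Gamma(0)=0$, and the choice of $c_1$, we have $\Gamma\le2\eta^2$ on $[0,j\epsilon_1]$. Lemma 7 then gives $j\epsilon_1\le3\eta$, so inductively we stay inside $[0,1]$.

For $k<j\le2k$, inequality (11) gives

$$|v(j\epsilon_1)-(j/k)\hat v_k|\le2(r+\epsilon_1)\le1/100.$$

For $j=1$, the bound $|v(\epsilon_1)|\le1/100$ follows from (4) and $\|v(0)\|_\circ\le12\Lambda/n$. Hence Lemma 8 applies to every index that is used. Since $j\le3\eta/\epsilon_1$, there are $O(\ln n)$ rounds.

At the last index, with $\tau=j\epsilon_1$ and $v=v(\tau)$, we have $\Gamma(\tau)\ge3\eta^2/4$. By (10),

$$\Theta\ge\eta/2,\qquad-\langle R,\Delta(v)\rangle=\Gamma(\tau)/\tau\ge0.7\,\Theta.$$

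The exact step $v$ would make the new mean of $G$ zero. By (9), it would replace $H$ by

$$\operatorname{sym}\big((I+V)^TK(v)\big)=\hat H+\operatorname{sym}\Delta(v)+\operatorname{sym}\big(V^T(K(v)-I)\big),$$

where $\|K(v)-I\|\le1/10$. Using $\hat v_j$ instead changes these quantities by at most $n^{O(1)}\epsilon_1$. This proves the last assertion of the lemma. It also shows that the new matrix is $\hat H+Y$, where

$$\langle R,Y\rangle\le-\Theta/2,\qquad\|Y\|_4\le2\Theta.$$

Let $C:=\cosh(\Lambda(\hat H-I))$ and $Z:=\sinh(\Lambda(\hat H-I))$. Then $\|C\|_2\ge\Phi(\hat H)/\sqrt n\ge2\sqrt n$, and so $\|Z\|_2^2=\|C\|_2^2-n\ge\frac34\|C\|_2^2$.

We use the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}e^Xe^{X'}$ for symmetric matrices [3], together with $e^X\preceq I+X+X^2$ for $\|X\|\le1$. They give

$$\begin{aligned}\Phi(\hat H+Y)&\le\Phi(\hat H)+\Lambda\langle Z,Y\rangle+\Lambda^2\langle C,Y^2\rangle\\&\le\Phi(\hat H)-\Lambda\Theta\|C\|_2\big(\sqrt3/4-4\Lambda\Theta\big)\\&\le\Phi(\hat H)\big(1-1/(6\Lambda^2\sqrt n)\big).\end{aligned}$$

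Finally, $\ln\Phi$ is $\Lambda$-Lipschitz in the spectral norm, so $\ln\Phi(\hat H)\le\ln\Phi(H)+\Lambda\epsilon_1$. □

Proof of Theorem 1: The matrix $J$ is estimated in one round by medians of sample means. Suppose all estimates succeed.

Step A changes $H$ by at most $1/\Lambda$ in norm, so it increases $\ln\Phi$ by at most one. It leaves $\Phi\le6n$. Unless it is the last step, it decreases $6\Lambda\ln\mu$ by at least two, and hence $\psi$ by at least one.

A succession of Steps A multiplies $b$ and $H$ by the same factor. That factor is less than two, because $\|H-I\|\le1/40$ throughout. Together with Lemma 9, this shows that (3) is maintained. It also shows that at least one Step B occurs, since $\mu$ falls by a factor of at least four. Step A does not change $\mathbb EG(m+Sg)$, so the final state has the stated properties.

Under (3), $\psi$ ranges over an interval of length $O(\Lambda\ln n)$. There are therefore $O(\sqrt n\Lambda^3\ln n)$ iterations, each with $O(\ln n)$ rounds. A union bound over the polynomially many estimates completes the proof. □

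## 4. A polynomial-time algorithm for arbitrary monotone maps.

Let $F:R^n\to R^n$ be monotone, but not necessarily continuous. Call $x^*$ a *weak zero* if $F(x)^T(x-x^*)\ge0$ for all $x$. Every zero is a weak zero.

Algorithm II maintains a point $x^k$, an invertible matrix $P^k$, and a scale $\theta^k$. These define the monotone map

$$f(y):=(P^k)^TF(x^k+P^ky)/\theta^k.\tag{13}$$

We shall maintain the conditions

$$\|f(y)\|\le1\ \text{ for }\|y\|\le1,\qquad\|y^*\|\le n^3,\quad\text{where }y^*:=(P^k)^{-1}(x^*-x^k).\tag{14}$$

Outside the unit ball, $f$ may be arbitrarily large.

Let $\lambda:=n^{19}$. Following [1], but with an added linear term, define for $t\ge1$

$$\zeta(x,t):=tf(x/t),\qquad\kappa(x,t):=\lambda(t-1)-x^Tf(x/t).$$

With $y=x/t$ and $y'=x'/t'$, expansion gives

$$(\zeta-\zeta')^T(x-x')+(\kappa-\kappa')(t-t')=tt'(f(y)-f(y'))^T(y-y')+\lambda(t-t')^2.\tag{15}$$

In particular, $\kappa(x,\cdot)$ is increasing. By (14), $\kappa(x,1+\|x\|)\ge0$.

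We eliminate $t$ by approximately solving the scalar complementarity problem $t\ge1$, $\kappa\ge0$, $(t-1)\kappa=0$. Fix $\epsilon_0\in(0,1)$. Divide $[1,1+\|x\|]$ into $\lceil2\lambda(1+\|x\|)^4/\epsilon_0\rceil$ equal parts, and evaluate $f(x/t)$ at all the grid points in one round.

- If $\kappa(x,1)\ge0$, give weight one to $t=1$.
- Otherwise take adjacent grid points with $\kappa(x,t_-)<0\le\kappa(x,t_+)$. Give them the weights, summing to one, for which the average of $\kappa$ is zero.

Write "av" for the weighted average. The *truncation* of $f$ is

$$\tilde f(x):=\operatorname{av}\zeta(x,t).$$

It is Lebesgue measurable, because a monotone map is continuous almost everywhere.

Let $\Pi$ be the projection onto the ball of radius $n^5$ about the origin. Set

$$\nu:=n^{-2},\qquad\delta:=n^{-8},\qquad\gamma:=n^{23},$$

$$G_0(x):=\tilde f(x)+\delta x+\gamma(x-\Pi x),\qquad G(x):=\mathbb EG_0(x+\sigma\xi).$$

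Here $\sigma$, and then $\epsilon_0$, are sufficiently small fixed negative powers of $n$. None of these parameters depends on $F$ or on the required accuracy.

**Algorithm II**

**Step 1:** Set $(x^1,P^1,\theta^1):=(0,\rho I,\rho M)$ and $k:=1$.

**Step 2:** If $n^3\theta^k\le\epsilon$, return $x^k$.

**Step 3:** Form $G$ from the map (13). Run Algorithm I with target $\nu$ from the state $(0,n^9I,\gamma n^{18})$. Let $(m,S,\nu)$ be its final state.

**Step 4:** Choose $\bar S$ with $\bar S\bar S^T=SS^T+\sigma^2I$, and put $\varphi(y):=\bar S^TG_0(m+\bar Sy)/\nu$. By sampling, compute $\hat A$ with $\|\hat A-A\|\le1$, where $A$ is the skew-symmetric part of $\mathbb E\varphi(g)g^T$. Choose $E$ with $EE^T=(I+\hat A^T\hat A)^{-1}$.

**Step 5:** Set
$$(x^{k+1},P^{k+1},\theta^{k+1}):=(x^k+P^km,\ P^k\bar SE/n,\ \theta^k/n).$$
Replace $k$ by $k+1$ and return to Step 2.

**THEOREM 10.** *Let $F:R^n\to R^n$ be monotone, with $\|F(x)\|\le M$ for $\|x\|\le\rho$, and suppose it has a weak zero of norm at most $\rho$. Let $0<\epsilon\le\rho M$, $\omega\in(0,1/2]$, and $L:=\ln(n\rho M/\epsilon)$. With probability at least $1-\omega$, Algorithm II returns in $O(\sqrt n(\ln n)^{10}L)$ rounds a point $x$ such that*

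$$F(x)^T(x-x^*)\le\epsilon$$

*for every weak zero $x^*$ of norm at most $\rho$. Each round takes $n^{O(1)}\ln(2+L/\omega)$ evaluations of $F$ and operations.*

The theorem follows from four lemmas. We assume (14) in Lemmas 11, 12, and 14. Put $e(x):=\epsilon_0/(1+\|x\|)^2$.

**LEMMA 11.** *The truncation has the following properties.*

*(a) $\|\tilde f(x)\|\le3\lambda(1+\|x\|)$, and $\tilde f(0)=f(0)$.*

*(b) $(\tilde f(x)-\tilde f(x'))^T(x-x')\ge-e(x)-e(x')$.*

*(c) If $(f(y')-w)^T(y'-y)\ge0$ for all $y'$, then for all $x$,*
$$(\tilde f(x)-w)^T(x-y)\ge-\epsilon_0-(w^Ty)_+^2/(4\lambda).$$

*(d) If $s>0$, $x=(1+s)y$, and $x^T\tilde f(x)\le\lambda s-2$, then $y^Tf(y)\le\lambda s$.*

Proof: Monotonicity gives $x^Tf(x/t)\ge x^Tf(0)\ge-\|x\|$. Hence $\kappa\le2\lambda(1+\|x\|)$ on the grid. In the second case of the definition, $\operatorname{av}\kappa(t-1)$ equals $\kappa(x,t_+)(t_+-t_-)$ times the weight of $t_+$. So in both cases

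$$\operatorname{av}\kappa\ge0,\qquad0\le\operatorname{av}\kappa(t-1)\le e(x).\tag{16}$$

Comparing $y$ with the points of the unit sphere, we obtain from monotonicity

$$\|f(y)\|\le y^Tf(y)+\|y\|+1.\tag{17}$$

Thus $\|\zeta\|\le\lambda(t-1)-\kappa+\|x\|+t$. Averaging and using (16) gives the bound in (a). Since $\kappa(0,1)=0$, we have $\tilde f(0)=f(0)$.

For (b), average (15) independently over $t$ and $t'$. By (16),

$$\operatorname{av}(\kappa-\kappa')\big((t-1)-(t'-1)\big)\le e(x)+e(x').$$

For (c), use the algebraic identity (15) with $x'=y$, $t'=1$, and $w$ as the value of the map there. It gives

$$(\zeta-w)^T(x-y)\ge-\kappa(t-1)+\lambda(t-1)^2-w^Ty\,(t-1).$$

Minimize the last two terms over $t\ge1$, and average.

For (d), suppose $\kappa(x,1+s)<0$. Then the second case applies and $t_+>1+s$. The grid spacing is at most $1/\lambda$, so

$$x^T\tilde f(x)=\operatorname{av}t\big(\lambda(t-1)-\kappa\big)\ge\lambda(t_--1)-\epsilon_0>\lambda s-2.$$

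This is a contradiction. Hence $\lambda s-(1+s)y^Tf(y)=\kappa(x,1+s)\ge0$. □

**LEMMA 12.** *The map $G$ and the initial state in Step 3 satisfy the hypotheses of Theorem 1, with an absolute constant $c$.*

Proof: By Lemma 11(a), $\|G_0(x)\|=O(\gamma(1+\|x\|))$. Differentiating the Gaussian density shows, for each fixed $j$, that

$$\|G^{(j)}(x)\|=O(\gamma\sigma^{-j}(1+\|x\|)).\tag{18}$$

This gives (G2). Returning $G_0(x+\sigma\xi)$ gives (G3).

For (G1), let $\bar f(x):=\mathbb E\tilde f(x+\sigma\xi)$, which also satisfies (18). We have $\mathbb Ee(x+\sigma\xi)\le e(x)\,\mathbb E(1+\sigma\|\xi\|)^2\le4e(x)$. Let $d$ be a unit vector and $s:=\epsilon_0^{1/3}/(1+\|x\|)$. Lemma 11(b) gives

$$s\,d^T(\bar f(x+sd)-\bar f(x))\ge-O(e(x)).$$

Taylor's formula and (18) then give $d^T\bar f'(x)d\ge-O(\epsilon_0^{1/3}\gamma\sigma^{-2})$. For small enough $\epsilon_0$ this is at least $-\delta/2$. Since $I-\Pi$ is monotone, $\operatorname{sym}G'\succeq(\delta/2)I$.

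Finally, $\|G_0(x)-\gamma x\|\le4\lambda\|x\|+2\gamma n^5$. So the normalized map $G(n^9g)/(\gamma n^9)$ of the initial state differs from $g$ by at most $n^{-3}$ in root mean square. Thus $\|b\|$ and $\|H-I\|$ are at most $n^{-3}$. □

The next lemma turns information about averages into pointwise bounds. Its conclusion does not depend on the exponents in its hypotheses. This is what keeps the bounds from deteriorating from one iteration to the next.

**LEMMA 13.** *Let $\varphi$ be measurable, with $\|\varphi(x)\|\le n^{O(1)}(1+\|x\|)$ and $(\varphi(x)-\varphi(x'))^T(x-x')\ge-1$ for all $x,x'$. Suppose*

$$\|\mathbb E\varphi(g)\|\le3/n,\qquad\mathbb E\varphi(g)g^T=H+A,$$

*where $H$ is symmetric, $I/2\preceq H\preceq3I$, and $A$ is skew-symmetric. Let $y$ and $w$ have norms at most $n^{O(1)}$, and suppose $(\varphi(x)-w)^T(x-y)\ge-1$ for all $x$. Then*

$$\|y\|+\|w-Ay\|\le\Lambda\big(n+(w^Ty)_+\big).$$

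*In particular, if $\|y\|\le2/n$, then $\|w-Ay\|\le2\Lambda n$.*

Proof: Put $\ell:=(\ln n)^2$, $b:=\mathbb E\varphi(g)$, and $d:=\mathbb E(g^T\varphi(g))g$. The variable

$$X:=(\varphi(g)-\varphi(g'))^T(g-g')+1$$

is nonnegative, with $\mathbb EX\le6n+1$ and $\mathbb EXg=d-b$. Lemma 3 gives $\|d\|\le7\ell n$.

The variable $Y:=(\varphi(g)-w)^T(g-y)+1$ is also nonnegative. With $w_0:=w-Ay$, we have

$$\mathbb EY=\operatorname{tr}H-b^Ty+w^Ty+1,\qquad\mathbb EYg=d-Hy-w_0.$$

Let $\pi:=(w^Ty)_+$. Lemma 3 and $\mathbb EY\ge0$ give, respectively,

$$\|Hy+w_0\|\le\ell\,(12n+\pi+3\|y\|/n),\qquad w_0^Ty=w^Ty\ge-4n-3\|y\|/n.$$

Substitute these in $\frac12\|y\|^2\le y^T(Hy+w_0)-w_0^Ty$. Since $3\ell/n\le1/4$, we get $\|y\|=O(\ell(n+\pi))$. The same bound follows for $w_0$, and $\ell=o(\Lambda)$. The last assertion follows from $\pi\le\|w_0\|\|y\|$. □

**LEMMA 14.** *If Steps 3 and 4 succeed, then (14) holds at iteration $k+1$.*

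Proof: We first check that the map $\varphi$ of Step 4 satisfies the hypotheses of Lemma 13. The growth and monotonicity conditions follow from Lemma 11, provided $2\epsilon_0\le\nu$.

Let $\bar b:=\mathbb EG(m+Sg)$, $\bar J:=\mathbb EG'(m+Sg)$, and $\bar B:=\operatorname{sym}\bar J$. The vectors $Sg+\sigma\xi$ and $\bar Sg$ have the same distribution. Therefore

$$\mathbb E\varphi(g)=\bar S^T\bar b/\nu,\qquad\mathbb E\varphi(g)g^T=\bar S^T\bar J\bar S/\nu.$$

Theorem 1 and $\operatorname{sym}G'\succeq(\delta/2)I$ give $\|S\|\le2n^3$, and so $\|\bar S\|\le3n^3$. As in Lemma 2, they also give

$$(\delta/2)\|m\|^2\le(1+\|G(0)\|)\|m\|+2\nu n.$$

Hence $\|m\|$ is bounded by a power of $n$ that is independent of $\sigma$ and $\epsilon_0$. By (18), a small enough $\sigma$ ensures $\sigma^2\|\bar B\|\le\nu$. The matrix $\bar S^T\bar B\bar S/\nu$ has the same eigenvalues as

$$\bar B^{1/2}SS^T\bar B^{1/2}/\nu+\sigma^2\bar B/\nu,$$

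so they lie in $[1/2,3]$. Also $\|\mathbb E\varphi(g)\|\le2/n+\sigma/\nu\le3/n$. Thus Lemma 13 applies.

For a pair $(y,w)$, write $\hat y:=\bar S^{-1}(y-m)$ and $\hat w:=\bar S^Tw/\nu$. Call the pair *admissible* if its norm is at most $n^{O(1)}$ and

$$(G_0(x)-w)^T(x-y)\ge-\nu\quad\text{for all }x.$$

Lemma 13 then applies to $(\hat y,\hat w)$. We use it four times.

*The solution.* We have $\delta x^T(x-y^*)\ge-\delta n^6/4=-\nu/4$ and $\Pi y^*=y^*$. By Lemma 11(c), the pair $(y^*,0)$ is admissible. Therefore

$$\|\hat y^*\|+\|A\hat y^*\|\le\Lambda n.\tag{19}$$

It follows that every $x$ with $\|\hat x\|\le2/n$ has $\|x\|\le4\Lambda n^4\le n^5$, and so $\Pi x=x$.

*The old origin.* By Lemma 11(b), $(x,G_0(x))$ is admissible whenever $\|x\|\le n^5$. Take $x=0$ and let $o:=-\bar S^{-1}m$. Since $\|G_0(0)\|\le1$, the corresponding $\hat w$ has $\|\hat w\|\le3n^5$ and $\hat w^To\le\|m\|/\nu\le n^7$. Hence

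$$\|o\|+\|Ao\|\le n^8.\tag{20}$$

*The truncated map near $m$.* Let $\|\hat x\|\le2/n$ and $w:=G_0(x)$. Then $\|\hat w-A\hat x\|\le2\Lambda n$. Since $x=\bar S(\hat x-o)$, inequality (20) gives

$$x^T\tilde f(x)\le x^TG_0(x)=\nu\big[(\hat w-A\hat x)^T(\hat x-o)+\hat x^TAo\big]\le n^8.\tag{21}$$

*The original map near $m$.* Let $\|\hat y\|\le1/n$, $s:=3n^8/\lambda$, and $x:=(1+s)y$. By (20), $\hat x=\hat y+s(\hat y-o)$ has norm at most $2/n$. So (21) and Lemma 11(d) give $y^Tf(y)\le3n^8$.

By (17), $f(y)$ is polynomially bounded. By Lemma 11(c) and $9n^{16}/(4\lambda)\le\nu/2$, the pair $(y,f(y)+\delta y)$ is admissible. Since $\|\delta\bar S^Ty/\nu\|\le12\Lambda n$, we conclude that

$$\|\bar S^Tf(y)/\nu-A\hat y\|\le14\Lambda n.\tag{22}$$

Now $\|E\|\le1$ and $\|AE\|\le2$. The map (13) of iteration $k+1$ sends $d$ to $E^T\bar S^Tf(y)$, where $\hat y=Ed/n$. For $\|d\|\le1$, inequality (22) bounds its norm by $\nu(14\Lambda n+2/n)\le1$.

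The new coordinates of $x^*$ are $nE^{-1}\hat y^*$. By (19), their norm is at most

$$n(\|\hat y^*\|+\|\hat A\hat y^*\|)\le2\Lambda n^2\le n^3.\qquad\square$$

Proof of Theorem 10: Conditions (14) hold at $k=1$ for every weak zero of norm at most $\rho$. By Lemmas 12 and 14, they persist as long as the estimates succeed. At termination,

$$F(x^k)^T(x^k-x^*)=-\theta^kf(0)^Ty^*\le n^3\theta^k\le\epsilon.$$

There are $O(L/\ln n)$ iterations, each with $O(\sqrt n(\ln n)^{11})$ rounds. Give each iteration a failure probability of order $\omega/L$.

A call to $G_0$ at $x$ takes one round and $n^{O(1)}(1+\|x\|)^4$ evaluations of $F$. Treat a sampling run as failed if it draws a standard Gaussian vector of norm greater than $n$. This has exponentially small probability and does not affect the use of medians. All other calls are at points of norm at most $n^{O(1)}$, which gives the bound on the work. □

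## 5. The complementarity problem.

Identity (15) also removes constraints. Let $C$ be a cube or a Euclidean ball, and let $F$ be monotone on $C$. Call $x^*\in C$ a *weak solution* if $F(y)^T(y-x^*)\ge0$ for all $y\in C$.

**COROLLARY 15.** *Let $C$ have inradius $\rho$. Suppose $F$ is monotone on $C$, satisfies $\|F\|\le M$ there, and has a weak solution. Let $\epsilon$, $\omega$, and $L$ be as in Theorem 10. Within the bounds of that theorem, and evaluating $F$ only on $C$, one can find with probability at least $1-\omega$ a point $y\in C$ such that $F(y)^T(y-x^*)\le\epsilon$ for every weak solution $x^*$.*

Proof: Put the center of $C$ at the origin. Let $t(x)$ be the least $t\ge1$ with $x\in tC$. This is a convex function. Let $d(x)$ be a subgradient of it, chosen to be zero on $C$. Define $\zeta$ and $\kappa$ as in Section 4, using $F$ and $\lambda:=\sqrt n\rho M$, and evaluate them at $t=t(x)$. With $y=x/t$, we have $\kappa+\lambda=t(\lambda-y^TF(y))\ge0$. Put

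$$\bar F(x):=\zeta+(\kappa+\lambda)\,d(x).$$

The subgradient inequalities give

$$\big((\kappa+\lambda)d-(\kappa'+\lambda)d'\big)^T(x-x')\ge(\kappa-\kappa')(t-t').$$

By (15), $\bar F$ is monotone on $R^n$. The same computation with $x'=x^*$, $t'=1$, $d'=0$, and the value zero in place of $F(x^*)$ gives

$$\bar F(x)^T(x-x^*)\ge tF(y)^T(y-x^*)\ge F(y)^T(y-x^*)\ge0.$$

Thus $x^*$ is a weak zero of $\bar F$. On the ball of radius $\sqrt n\rho$, which contains $C$, we have $\|\bar F\|\le3nM$. Apply Theorem 10 to $\bar F$ and return $y=x/t(x)$. □

For (CP), let $C:=[0,2\rho]^n$, $\alpha:=\epsilon/(4\rho)$, and $\beta:=\epsilon/(8\rho M)$.

**Algorithm III**

**Step 1:** Apply Corollary 15 to $F_\alpha(x):=F(x)+\alpha x$ on $C$, with accuracy $\alpha\beta^2$. Let $x$ be the result.

**Step 2:** If $\|x\|>3\rho/2$, report that (CP) has no solution whose $x$-part has norm at most $\rho$. Otherwise return $x$ and $z:=\max\{F_\alpha(x),0\}$.

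**THEOREM 16.** *Let $n\ge2$, $\rho,M\ge1$, $\epsilon\in(0,1]$, $\omega\in(0,1/2]$, and $L:=\ln(nM\rho/\epsilon)$. Suppose $F$ is monotone and $M$-Lipschitz on $[0,2\rho]^n$, with $\|F(0)\|\le M$. With probability at least $1-\omega$, Algorithm III stops after $O(\sqrt n(\ln n)^{10}L)$ rounds, each with $n^{O(1)}\ln(2+L/\omega)$ evaluations and operations, and one of the following holds.*

*(i) It returns $(x,z)\ge0$ with $\|z-F(x)\|\le\epsilon$ and $x^Tz\le\epsilon$.*

*(ii) It correctly reports that (CP) has no solution $(x^*,z^*)$ with $\|x^*\|\le\rho$.*

Proof: The map $F_\alpha$ is continuous and $C$ is compact and convex. So there is $x_\alpha\in C$ with $F_\alpha(x_\alpha)^T(y-x_\alpha)\ge0$ for all $y\in C$. By strong monotonicity, $F_\alpha(y)^T(y-x_\alpha)\ge\alpha\|y-x_\alpha\|^2$. Hence $x_\alpha$ is a weak solution, and Step 1 gives $\|x-x_\alpha\|\le\beta$. The logarithmic parameter of Corollary 15 is $O(L)$.

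Suppose (CP) has a solution with $\|x^*\|\le\rho$. Add the inequalities $F_\alpha(x_\alpha)^T(x^*-x_\alpha)\ge0$ and $F(x^*)^T(x_\alpha-x^*)\ge0$. By monotonicity, $x_\alpha^T(x^*-x_\alpha)\ge0$. So $\|x_\alpha\|\le\rho$ and $\|x\|\le3\rho/2$. A report made in Step 2 is therefore correct.

Now suppose $\|x\|\le3\rho/2$. Then $\|x_\alpha\|<2\rho$, so no upper bound of $C$ is active at $x_\alpha$. Hence $z_\alpha:=F_\alpha(x_\alpha)$ satisfies $z_\alpha\ge0$ and $x_\alpha^Tz_\alpha=0$. Both $\|z-z_\alpha\|$ and $\|z-F_\alpha(x)\|$ are at most $\|F_\alpha(x)-z_\alpha\|\le2M\beta$. Also $\|z_\alpha\|\le5\rho M$. Therefore

$$\|z-F(x)\|\le2M\beta+\alpha\|x\|\le\epsilon,$$

$$x^Tz\le\|x\|\|z-z_\alpha\|+\|x-x_\alp\hspace{0pt}ha\|\|z_\alpha\|\le8\rho M\beta=\epsilon.\qquad\square$$

## 6. Concluding remarks.

**(A) The role of the truncation.**

The sample sizes in Algorithm I are polynomial in the condition number of its input. If it were applied directly to a regularization of (CP), that number could be $2^{\Omega(L)}$. Algorithm II gives it only maps whose condition is a fixed power of $n$. This makes the work polynomial in $L$ and the number of rounds linear in $L$.

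The simpler truncation $F/\max\{1,\|F\|\}$ would not do. A monotone map bounded by one that attains every unit vector must tend to $x/\|x\|$ along the ray through $x$. Clipping $F(x)=(x_1,2x_2)$ violates this.

**(B) Convex minimization and the exponent of $n$.**

Take $F$ in Corollary 15 to be a subgradient of a Lipschitz convex function on a ball. Then the point returned is $\epsilon$-optimal. In particular, $\tilde O(\sqrt n)$ rounds suffice for a 1-Lipschitz function on the unit ball with $\epsilon=1/n$. The bound $n^{1/3}\epsilon^{-2/3}$, conjectured in [4] to be optimal for $1/n\le\epsilon\le1/\sqrt n$, equals $n$ at that accuracy.

By [4, Theorem 1], polynomially many queries per round cannot reach accuracy $1/n$ in $o(\sqrt{n/(\ln n)^3})$ rounds. So the exponent $1/2$ in Corollary 15 cannot be improved.

**(C) Other problems.**

Theorem 16 applies to every polynomial map that is monotone on the box. The degree and coefficients enter the number of rounds only through $\ln M$.

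If $\mathcal T$ is a nonexpansive map of a ball into itself, with fixed point $x^*$, then $F:=I-\mathcal T$ is monotone and $F(y)^T(y-x^*)\ge\|F(y)\|^2/2$. So Corollary 15 also finds approximate fixed points at $\tilde O(\sqrt n)$ rounds per digit.

**(D) What is not proved.**

The exponents in our work bound are large, and the total number of evaluations far exceeds that of cutting-plane methods. We have not analyzed rounding errors. We also do not know whether (2) can be solved in polylogarithmic parallel time, which is the main obstacle to turning our bound on rounds into a bound on parallel time. Finally, our iterates are distributions rather than pairs $(x,z)$. The results therefore give no bound for the Newton method of [14] itself.
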